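\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\def\card#1{\left|#1\right|}
\def\set#1{\left\{#1\right\}}
\def\sA{\mathcal{A}}
\def\sF{\mathcal{F}}
\def\sG{\mathcal{G}}
\def\capacity{\mathrm{cap}}
\def\minCDS{\textsf{\textup{Min-Cost-CDS}}\xspace}
\def\prune{\textsc{Prune}\xspace}
\def\mypar#1{{\medskip\noindent \textbf{#1}}}

\begin{document}

\title{Connected Domatic Packings by Greedy Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fractional connected domatic packing of a node-capacitated graph puts
weights on connected dominating sets so that no node carries more than its
capacity. Let $G$ be a connected, non-complete graph on $n$ nodes in which
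the smallest capacity of a node separator is $k$. Ene, Korula and Vakilian
showed how to find large packings in $G$ by combining an algorithm for
dominating sets, an algorithm for node-weighted Steiner trees, and the
ellipsoid method. This note gives short proofs of their results that need
none of the three. Each set of the packing is found by protecting some nodes
and greedily deleting the others in sorted order. We obtain, in
deterministic polynomial time and for any fixed $0<\epsilon<1$:
\begin{itemize}
\item A packing of size at least $(1-\epsilon)k/(4d)$ if $G$ lies in a
minor-closed family whose graphs have at most $d$ edges per node, where $d$
is an integer. For planar graphs $d=3$.
\item A packing of size $\Omega(k/\ln n)$ if no minor is excluded.
\end{itemize}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Throughout, $G=(V,E)$ is a simple connected graph on $n$ nodes, and each node
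$v$ has a rational capacity $\capacity(v)\ge 0$. A \emph{connected dominating
set} (CDS) is a set $D$ of nodes that induces a connected subgraph and
contains a neighbor of each node of $V-D$. A \emph{fractional connected
domatic packing} gives non-negative weights to such sets so that the
\emph{load} of each node $v$, that is, the weight of the sets containing it,
does not exceed $\capacity(v)$. Its \emph{size} is the total weight. One can
think of it as a schedule of backbones for a wireless network whose nodes
have limited batteries.

A \emph{node separator} is a set $Z$ for which $G-Z$ has two or more
components. Let $k$ be the least capacity of a node separator.\footnote{We
assume from now on that $G$ is not complete, so that $k$ is defined. In a
complete graph, giving each set $\set{v}$ the weight $\capacity(v)$ is an
optimal packing, and a cheapest node is an optimal CDS.} Every CDS meets
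every separator, so no packing has size more than $k$. Ene, Korula and
Vakilian \cite{EKV} proved that this bound can be reached up to a constant
factor in any minor-closed family $\sG$ other than the family of all graphs.
By a theorem of Mader \cite{Mader}, such a family has a \emph{density bound}:
an integer $d\ge1$ with $\card{E(K)}\le d\card{V(K)}$ for all simple graphs
$K\in\sG$. For planar graphs, Euler's formula gives $d=3$. The purpose of
this note is to give a simpler proof of their main theorem, in the following
explicit form.

\begin{theorem}[cf.\ {\cite[Theorem 1.1]{EKV}}] \label{thm:main}
Let $\sG$ be a minor-closed family with density bound $d$, and fix
$0<\epsilon<1$. Given a connected, non-complete, node-capacitated graph
$G\in\sG$, one can find a fractional connected domatic packing of size at
least $(1-\epsilon)k/(4d)$ in deterministic polynomial time.
\end{theorem}

\noindent
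The same method recovers their bound for general graphs.

\begin{theorem}[cf.\ {\cite[Theorem 1.2]{EKV}}] \label{thm:general}
Given any connected, non-complete, node-capacitated graph, one can find a
fractional connected domatic packing of size $\Omega(k/\ln n)$ in
deterministic polynomial time.
\end{theorem}

The proof in \cite{EKV} rounds fractional solutions of \minCDS, the problem
of finding a CDS of least cost. For minor-closed families it has three parts.
A primal-dual algorithm finds a dominating set. A second primal-dual
algorithm, the node-weighted Steiner tree algorithm of Demaine, Hajiaghayi
and Klein \cite{DHK}, connects this set. The decomposition theorem of Carr
and Vempala \cite{CV}, which rests on the ellipsoid method, then converts the
rounding into a packing.

We keep the plan of passing from rounding to packing, but we deal with
domination and connectivity together and use no dual solution. The rounding
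protects the nodes of large fractional value and tries to delete the others,
most expensive first. The main observation is that, \emph{simultaneously for
all prefixes} $S$ of the deletion order, the number of nodes of $S$ that
survive is at most twice the number of extra components and undominated nodes
that deleting all of $S$ would create (Lemma~\ref{lem:prune}). This removes
the costs from the analysis, and what remains is one count in one minor of
$G$ (Lemma~\ref{lem:pieces}). The packing is obtained by repeating the
rounding, with the overuse of each node as its cost. Given $d$, the proof of
Theorem~\ref{thm:main} calls only on Hall's theorem and on a minimum cut
algorithm to compute $k$. It also reproves the constant integrality gaps of
\cite{EKV}; see Remarks~\ref{rem:lp} and~\ref{rem:ds}. We do not claim that
the constants are the best known.

\mypar{Other related work:}
Several of the ingredients have appeared before. Shrinking $V$ to a CDS one
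node at a time was proposed as a heuristic by Butenko \emph{et al.}\
\cite{BCOP}. The proof of Lemma~\ref{lem:prune} combines the usual witness
argument for minimal dominating sets, also used in \cite{EKV}, with the idea
of Duchet and Meyniel \cite{DM} that two nodes per component suffice to
connect a dominating set. The threshold and the orientation in
Lemma~\ref{lem:pieces} follow the rounding of Bansal and Umboh \cite{BU} for
unweighted dominating sets in sparse graphs, and contracting components in
order to exploit sparsity is central to \cite{DHK}. For later work on
domination in sparse graphs, without the connectivity requirement, see
\cite{Sun,DGI,ASW}. The potential argument of Section~\ref{sec:packing} is
that of Blackwell's approachability theorem \cite{Blackwell}; ellipsoid-free
forms of the Carr--Vempala theorem were given in \cite{KFB,EMR}, and we
include a proof to keep the note self-contained. For unit capacities, the
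$\Omega(k/\ln n)$ bound is due to Censor-Hillel, Ghaffari and Kuhn
\cite{CGK}.

\section{Algorithm for capacitated packings}
\label{sec:packing}

This section reduces both theorems to a rounding problem. For a function $f$
on the nodes, write $f(S)=\sum_{v\in S}f(v)$, and write
$f\cdot g=\sum_{v\in V}f(v)g(v)$. A \emph{fractional cover} is a non-negative
rational function $x$ on $V$ with $x(Z)\ge1$ for every node separator $Z$. An
\emph{$r$-rounding} for $G$ is an algorithm that takes a fractional cover $x$
and rational node costs $w\ge0$, and returns a CDS $D$ with
$w(D)\le r\,(w\cdot x)$.

\begin{lemma} \label{lem:packing}
Let $r\ge1$ be an integer and let $0<\epsilon<1$. A packing of size at least
$(1-\epsilon)k/r$ can be found with $N=\lceil n^3/\epsilon^2\rceil$ calls to
an $r$-rounding $\sA$ for $G$. The remaining work is polynomial in $N$ and
the input size.
\end{lemma}
\begin{proof}
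Compute $k$ by finding a minimum node cut between each pair of non-adjacent
nodes. We may assume $k>0$. Then $x=\capacity/k$ is a fractional cover. Put
$y=rx$ and $w_0=0$. For $t=1,\dots,N$, let $D_t$ be the output of $\sA$ on
$x$ and $w_{t-1}$, let $\chi_t$ be its indicator function, and set
\[
 w_t(v)=\max\set{0,\; w_{t-1}(v)+\chi_t(v)-y(v)} .
\]
These costs lie in $[0,N]$ and $w_t(v)$ can be written with the denominator
of $y(v)$, so they have polynomial length. Every node $v$ satisfies
\[
 w_t(v)^2\le w_{t-1}(v)^2+2w_{t-1}(v)\bigl(\chi_t(v)-y(v)\bigr)+1 .
\]
Indeed, if $y(v)\le1$ this follows by squaring, and if $y(v)>1$ the cost of
$v$ is always zero. Sum over $v$. The middle terms add up to
$2(w_{t-1}(D_t)-w_{t-1}\cdot y)\le0$, so $\sum_v w_t(v)^2$ grows by at most
$n$ in each round. Hence $w_N(v)\le\sqrt{nN}\le\epsilon N/n$. The update rule
gives $\chi_t(v)\le y(v)+w_t(v)-w_{t-1}(v)$, and therefore
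\[
 \sum_{t=1}^N\chi_t(v)\le Ny(v)+\epsilon N/n .
\]

Give each $D_t$ the weight $k/(rN)$. The total weight is $k/r$, and the load
of $v$ is at most $\capacity(v)+\epsilon k/(rn)$. Visit the nodes in turn,
and at each overloaded node lower the weights of sets containing it until its
load equals its capacity. Each node costs us at most $\epsilon k/(rn)$ in
weight, so the resulting packing has size at least $(1-\epsilon)k/r$.
\end{proof}

\noindent
Theorems~\ref{thm:main} and~\ref{thm:general} follow by applying
Lemma~\ref{lem:packing} to the two roundings below, which are constructed in
Sections~\ref{sec:minor} and~\ref{sec:general}. For the second, take
$\epsilon=1/2$ and $r=4+6\lceil\log_2 n\rceil$.

\begin{theorem} \label{thm:round-minor}
The connected, non-complete graphs of a minor-closed family with density
bound $d$ have a deterministic polynomial time $4d$-rounding.
\end{theorem}

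\begin{theorem} \label{thm:round-general}
Connected, non-complete graphs on $n$ nodes have a deterministic polynomial
time $(4+6\ln n)$-rounding.
\end{theorem}

\section{Algorithm for \minCDS in minor-closed families}
\label{sec:minor}

For $A\subseteq V$, let $\Gamma(A)$ consist of the nodes outside $A$ that are
adjacent to $A$. For a node $v$, let $\Gamma^+(v)$ consist of $v$ and its
neighbors. Both roundings use the following procedure, which runs in
polynomial time and always returns a CDS.

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\prune. The input is a non-empty set of \emph{protected} nodes and an
ordering $v_1,\dots,v_m$ of the other nodes.

\smallskip
Start with $D=V$. For $i=1,\dots,m$, delete $v_i$ from $D$ if $D-v_i$ is a
CDS. Return $D$.
\end{minipage}}
\end{center}

Let $G$ belong to a minor-closed family $\sG$ with density bound $d$, let $x$
be a fractional cover, and let $w$ be the costs. The whole algorithm is to
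run \prune with the protected set
\[
 U=\set{v\in V : x(v)\ge 1/(2d)}
\]
and with the other nodes in order of non-increasing cost. The set $U$ is
non-empty: a node of minimum degree has at most $2d$ neighbors, and they form
a separator because $G$ is not complete. Let $D$ be the output, and call the
sets $S_i=\set{v_1,\dots,v_i}$ \emph{prefixes}. The analysis rests on the
following inequality, in which the costs do not appear.

\begin{lemma} \label{lem:key}
Every prefix $S$ satisfies $\card{D\cap S}\le 4d\,x(S)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:round-minor}]
Put $\delta_i=w(v_i)-w(v_{i+1})$ for $i<m$ and $\delta_m=w(v_m)$. These
numbers are non-negative, and $w(v_j)=\sum_{i\ge j}\delta_i$. By
Lemma~\ref{lem:key},
\begin{equation} \label{eq:sum}
 w(D-U)=\sum_{i=1}^m\delta_i\card{D\cap S_i}
 \le 4d\sum_{i=1}^m\delta_i\,x(S_i)=4d\sum_{v\notin U}w(v)x(v).
\end{equation}
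The definition of $U$ gives $w(U)\le 2d\sum_{v\in U}w(v)x(v)$. Adding the two
bounds, $w(D)\le 4d\,(w\cdot x)$.
\end{proof}

It remains to prove Lemma~\ref{lem:key}. Fix a protected node $\rho$, the
\emph{root}. The \emph{pieces} of a set $S\subseteq V-\rho$ are
\begin{itemize}
\item the node sets of the components of $G-S$ that do not contain $\rho$,
and
\item the singletons $\set{u}$ with $\Gamma^+(u)\subseteq S$, that is, the
nodes that $V-S$ fails to dominate.
\end{itemize}
The pieces of $S$ are pairwise disjoint; let $q(S)$ be their number. Each
piece $A$ has $\Gamma(A)\subseteq S$ and $\rho\notin A\cup\Gamma(A)$, so
\emph{$\Gamma(A)$ is a node separator}. We first bound $\card{D\cap S}$ in
terms of $q(S)$, and then $q(S)$ in terms of $x(S)$. The definition of pieces
and the first bound apply to every connected graph.

\begin{lemma} \label{lem:prune}
Run \prune on any connected graph, with any protected set containing $\rho$
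and any ordering. Then the output $D$ satisfies $\card{D\cap S}\le 2q(S)$ for
every prefix $S$.
\end{lemma}
\begin{proof}
Let $c$ be the number of components of $G-S$ and let
$I=\set{u:\Gamma^+(u)\subseteq S}$, so that $q(S)=c-1+\card{I}$. Let
$D'=D\cup(V-S)$ be the CDS held by \prune just after it has scanned $S$.
Consider $v\in D\cap S$. The set $D'-v$ is contained in the set that was
rejected when $v$ was scanned. Every superset of a CDS is a CDS, so $D'-v$ is
not a CDS. Thus either $D'-v$ is not dominating, or $v$ is a cut node of
$G[D']$. We count the two kinds of nodes $v$ separately.

If $D'-v$ is not dominating, some node $u$ has $\Gamma^+(u)\cap D'=\set{v}$.
Since $V-S\subseteq D'$ and $v\in S$, we have $u\in I$. Also $u\notin D'$,
because $G[D']$ is connected and contains both $v$ and $\rho$, so each of its
nodes has a neighbor in $D'$. As $u$ determines $v$, there are at most
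$\card{I-D'}$ nodes of the first kind.

For the second kind, take a spanning tree of each component of $G-S$, and
join each node of $(D'\cap S)-I$ to one of its neighbors in $V-S$. Together
with the isolated nodes $I\cap D'$, this is a spanning forest of $G[D']$ with
$c+\card{I\cap D'}$ components, in which the nodes of $S$ have degree at most
one. Complete it to a spanning tree of $G[D']$ by adding
$c-1+\card{I\cap D'}$ edges. A cut node has degree at least two in every
spanning tree, so a cut node in $S$ is an end of an added edge. Altogether,
\[
 \card{D\cap S}\le\card{I-D'}+2\bigl(c-1+\card{I\cap D'}\bigr)\le 2q(S).
 \qedhere
\]
\end{proof}

\begin{lemma} \label{lem:pieces}
With $G\in\sG$, $x$ and $U$ as above, every set $S\subseteq V-U$ satisfies
$q(S)\le 2d\,x(S)$.
\end{lemma}
\begin{proof}
Contract each component of $G-S$ to a node and discard loops and repeated
edges. In the resulting graph $K\in\sG$, each piece $A$ is a single node
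whose set of neighbors is $\Gamma(A)\subseteq S$.

All subgraphs of $K$ are in $\sG$, so any $j$ edges of $K$ have at least
$j/d$ distinct ends. By Hall's theorem, applied with $d$ copies of each node,
we can assign each edge to one of its ends so that no node receives more than
$d$ edges. Direct each edge away from the end that received it.

The neighbors of a piece form a separator of $G$, so their total $x$-value is
at least $1$. At most $d$ of them are out-neighbors, each of value less than
$1/(2d)$. Hence the in-neighbors of the piece have total value at least
$1/2$. Sum this over all pieces. Each node of $S$ is an in-neighbor of at
most $d$ of them, so $q(S)/2\le d\,x(S)$.
\end{proof}

\noindent
The last two lemmas give Lemma~\ref{lem:key}, and the proof of
Theorem~\ref{thm:main} is complete.

\begin{remark} \label{rem:lp}
The LP relaxation of \minCDS in \cite{EKV} requires $x(\Gamma(A))\ge1$
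whenever $A$, $\Gamma(A)$ and $V-A-\Gamma(A)$ are non-empty. Every separator
$Z$ contains such a set $\Gamma(A)$, with $A$ a component of $G-Z$. So the
feasible solutions are fractional covers, and Theorem~\ref{thm:round-minor}
gives Theorem~1.4 of \cite{EKV} with integrality gap at most $4d$, which is
$12$ for planar graphs.
\end{remark}

\begin{remark} \label{rem:ds}
Dropping connectivity gives Theorem~1.3 of \cite{EKV}, on dominating sets.
Suppose that $G\in\sG$, $x\ge0$ and $x(\Gamma^+(u))\ge1$ for all $u$. Protect
the nodes of value at least $1/(2d+1)$, if any, and prune in order of
non-increasing cost, requiring only that $D$ stay dominating. For a prefix
$S$, each $v\in D\cap S$ has its own node $u\in I$ as in
Lemma~\ref{lem:prune}, so $\card{D\cap S}\le\card{I}$. Orient $G$ with
out-degrees at most $d$. A node of $I$ and its in-neighbors have total value
at least $(d+1)/(2d+1)$, and each node of $S$ is counted at most $d+1$ times,
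so $\card{I}\le(2d+1)x(S)$. Summing as in \eqref{eq:sum} yields
$w(D)\le(2d+1)(w\cdot x)$. Comparable and better factors are known
\cite{DGI,Sun}.
\end{remark}

\section{Algorithm for \minCDS in general graphs}
\label{sec:general}

Only the choice of protected nodes changes. We use Chv\'atal's analysis of
the greedy set cover algorithm \cite{Chvatal}, in this form: if $\sF$ is a
list of at most $M$ subsets of $V$, and $w,x\ge0$ with $x(Z)\ge1$ for all
$Z\in\sF$, then the greedy algorithm finds in polynomial time a set $U$ that
meets every member of $\sF$ and has $w(U)\le(1+\ln M)(w\cdot x)$.

\begin{proof}[Proof of Theorem~\ref{thm:round-general}]
List all nodes as $u_1,\dots,u_n$ by non-increasing cost. Take $\rho=u_n$ as
the root, and let $P_i=\set{u_1,\dots,u_i}$ for $i<n$. Let $\sF$ consist of
the separators $\Gamma(A)$, where $A$ is a piece of some $P_i$. There are at
most $n^2$ of them, so we can find a set $U$ that meets them all with
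$w(U)\le(1+2\ln n)(w\cdot x)$. Run \prune with $U\cup\set{\rho}$ protected
and the other nodes in the listed order, and let $D$ be the output.

We claim that every piece $A$ of $P_i-U$ meets $P_i\cap U$. Suppose that $A$
does not. Then either $A=\set{u}$ with $\Gamma^+(u)\subseteq P_i$, or $A$ is
a connected set that avoids $P_i$ and $\rho$ and has
$\Gamma(A)\subseteq P_i$. In both cases $A$ is a piece of $P_i$, so $U$ meets
$\Gamma(A)$. This contradicts $\Gamma(A)\subseteq P_i-U$.

Since pieces are disjoint, $q(P_i-U)\le\card{P_i\cap U}$. The set $P_i-U$ is
empty or a prefix of the pruning order, so Lemma~\ref{lem:prune} gives
\[
 \card{D\cap P_i}\le\card{P_i\cap U}+2q(P_i-U)\le3\card{P_i\cap U}
 \qquad (i<n).
\]
Summing these inequalities as in \eqref{eq:sum}, for the sequence
$u_1,\dots,u_{n-1}$, we get $w(D-\rho)\le3w(U)$. Finally, $\rho$ is a
cheapest node and $x(V)\ge1$, so $w(\rho)\le w\cdot x$. Thus
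$w(D)\le(4+6\ln n)(w\cdot x)$.
\end{proof}

\end{document}
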